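# ON EXACT LAGRANGE DUALITY, THE ORDER OF STATIONARY VALUES, AND DUPIN'S CONDITION

Claude

*Autonomous unpublished manuscript*

**1. The problem.** Let $f$ be a smooth real function of $n$ real variables, let $c$ be a vector, and let $S$ be the sphere $|x-z|=r$. Each point at which $\Phi(x)=f(x)-c\cdot x$ is stationary on $S$ has a multiplier $\lambda$, defined by

$$\nabla\Phi(x)=\lambda(x-z). \tag{1.1}$$

For $f$ of the second degree, Forsythe and Golub [9] proved that the stationary values increase with their multipliers, and remarked that they knew no geometrical reason for this. Moreover, the least multiplier does not exceed the least eigenvalue of the Hessian. Thus the minimizer on $S$ also minimizes a Lagrangian without constraint, although the problem is not convex. Trust-region methods rest on this fact [11], [14]. We ask:

(1.2) *for which functions do these two properties hold, whatever the linear term and the sphere?*

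The second property can be treated for several nonlinear constraints at once. Let $1\le m\le n$. Fix $g\in C^{m+2}(\mathbf R^n)$ with positive definite Hessian and with $g(x)/|x|\to\infty$ as $|x|\to\infty$. Let $\Omega$ be either $\mathbf R^n$ or a nonempty set $\{g<\text{an affine function}\}$, and let $f,g_1,\dots,g_m\in C^{m+2}(\Omega)$. Fix $I\subset\{1,\dots,m\}$, and put

$$P=\{\mu\in\mathbf R^m:\mu_i>0\text{ for }i\in I\}.$$

Our standing assumption is that

$$\sum_i\mu_i^0g_i=g\qquad\text{for some }\mu^0\in\bar P. \tag{1.3}$$

It holds, for example, when one of the constraints describes a sphere or a ball.

Adding arbitrary affine functions to $f,g_1,\dots,g_m$ gives functions $F,G_1,\dots,G_m$ and the problem

$$\text{minimize }F(x)\text{ subject to }G_i(x)\le0\ (i\in I),\quad G_i(x)=0\ (i\notin I). \tag{1.4}$$

Put $G=\sum\mu_i^0G_i$, which differs from $g$ by an affine function and so is defined on $\mathbf R^n$. We call (1.4) an *instance* if it is feasible and the compact set $\{G\le0\}$ lies in $\Omega$. Let $p$ be its minimum, and let

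$$L(x,\mu)=F(x)+\sum_i\mu_iG_i(x),\qquad d=\sup_{\mu\in\bar P}\ \inf_{x\in\Omega}L(x,\mu).$$

Always $d\le p$. The system $(f,g_1,\dots,g_m)$ is *exact* if $d=p$ in every instance.

We write $h''$ and $h'''$ for the second and third derivatives of $h$, regarded as symmetric forms.

DEFINITION. A pair $(x,\mu)\in\Omega\times P$ is *singular* if the Hessian of $h=f+\sum\mu_ig_i$ at $x$ is positive semidefinite and has a null space $K\ne\{0\}$. *Condition* (D) holds if at every singular pair

$$\dim K\ge m,\qquad\text{and}\qquad h'''(x)[u,u,u]=0\ \text{ for }u\in K\text{ when }\dim K=1.$$

Our main result, Theorem (4.1), is that under these assumptions a system is exact if and only if it satisfies (D). In §5 we turn to the first property. For a $C^4$ function whose Hessian eigenvalues have constant multiplicities, the stationary values are ordered on all small spheres precisely when $f'''$ vanishes along every eigenvector of $f''$. They are ordered on all spheres of $\mathbf R^n$ only for polynomials of degree at most two. In §6 we identify the local condition with Dupin's condition in the theory of hypersurfaces. Examples are given in §7. We make no claim about the cost of computing a minimizer.

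For quadratic functions much is known; see the survey [16]. Gander [10] gives an identity from which the ordering follows at once. Beck and Eldar [3] treat duality with two Hermitian constraints, and Beck [2] treats matrix variables. Jeyakumar and Li [13] and Wang and Kılınç-Karzan [18] give sufficient conditions in terms of repeated eigenvalues. Recent sufficient conditions for such hidden convexity appear in [6] and [12]. The present work departs from these as follows.

(a) The objective and the constraints need not be quadratic, or even algebraic.

(b) The condition is necessary as well as sufficient.

(c) It is tested at one point at a time, from derivatives of order at most three.

The freedom to change the linear terms of the constraints matters for (b). For a symmetric matrix $A$ with simple least eigenvalue, $x^TAx+|x|^4$ has $d=p$ on spheres centered at the origin, but violates (D).

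Our proofs use paths which avoid singularities for almost all data, an idea developed by Chow, Mallet-Paret and Yorke [7]. A related count of dimensions is used for low-rank semidefinite programs in [4]. Theorem (2.1) has geometrical precedents in [1] and [17], which we describe in §6.

**2. Special case: minimizing a Lagrangian.** We first study the functions $L(\cdot,\mu)$ without constraints.

(2.1) THEOREM. *Assume* (D). *Let $h$ differ from $f+\sum\mu_ig_i$ by an affine function, where $\mu\in P$. If $\nabla h(x_0)=0$ and $h''(x_0)$ is positive semidefinite, then $x_0$ minimizes $h$ on $\Omega$. If $h''(x_0)$ is positive definite, there is no other minimizer.*

*Proof.* For $y\in\Omega$ put

$$D_y(x)=g(x)-g(y)-\nabla g(y)\cdot(x-y),$$

which is positive for $x\ne y$. There is an $\epsilon>0$ such that $\mu+t\mu^0\in P$ for all $t>-\epsilon$. It suffices to prove the first assertion when $h''(x_0)$ is definite. Indeed, applying that case to $h+tD_{x_0}$ gives the semidefinite case as $t\downarrow0$, and gives uniqueness when $t$ is small and negative.

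Assume then that $h''(x_0)$ is definite and $h(x_0)=0$. Fix $y\in\Omega$. We must show that $h(y)\ge0$.

Let $Q$ be the linear space spanned by $g$ and the affine functions. If $\Omega=\mathbf R^n$, put $\beta=1$. Otherwise write $\Omega=\{\beta>0\}$, with $\beta+g$ affine. The function $\delta=D_y/\beta$ has compact sublevel sets in $\Omega$ and a nondegenerate minimum at $y$. It has no other critical point, because for $a>0$ the convex function $D_y-a\beta$ is negative at $y$, and hence has nonzero gradient on its zero set.

By Lemma (8.1), there are arbitrarily small $q\in Q$ with the following property.

(2.2) *If the coefficient of $g$ in $q+sD_y-v\beta$ exceeds $-\epsilon$, then $h+q+sD_y-v\beta$ has no critical point with value $0$ and a singular positive semidefinite Hessian.*

For such a $q$ consider

$$R_s=\frac{h+q}{\beta}+s\delta,\qquad s\ge0.$$

Since $q$ is small, $R_0$ has a nondegenerate local minimizer $x(0)$ near $x_0$. Continue it to a branch $x(s)$ by the implicit function theorem, and put $v(s)=R_s(x(s))$. As long as the Hessian stays positive definite,

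$$v'(s)=\delta(x(s))\ge0,\qquad \frac{d}{ds}\,\delta(x(s))=-\nabla\delta^T(R_s'')^{-1}\nabla\delta\le0. \tag{2.3}$$

Thus $x(s)$ remains in a compact subset of $\Omega$.

Suppose the branch ended at a finite $s$. A limit point would be a critical point of $R_s$ with a singular positive semidefinite Hessian and with a value $v\ge v(0)$. But

$$\beta\,(R_s-v)=h+q+sD_y-v\beta.$$

The coefficient of $g$ in $q+sD_y-v\beta$ exceeds $-\epsilon$, since $q$ and $v(0)$ are small. This contradicts (2.2), so the branch exists for all $s\ge0$.

From $\nabla R_s(x(s))=0$ we get $\nabla\delta(x(s))=O(1/s)$ as $s\to\infty$. Hence $x(s)=y+O(1/s)$ and $v(s)\to R_0(y)$. By (2.3), $v(0)\le R_0(y)$. Letting $q\to0$ gives $0\le h(y)/\beta(y)$, as required.

(2.4) COROLLARY. *Under* (D), *the form $h'''(x)$ vanishes on $K\times K\times K$ at every singular pair.*

*Proof.* Subtract from $h$ its tangent affine function at $x$. By (2.1) the result has a minimum at $x$, so $h'''(x)[u,u,u]=0$ for $u\in K$. Now polarize.

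**3. General case: $m$ constraints.**

(3.1) THEOREM. *Condition* (D) *implies exactness.*

*Proof.* Fix an instance. Choose $\rho>0$ so small that $B=\{G\le\rho\}$ lies in $\Omega$, and put

$$\ell(\mu)=\min_{x\in B}L(x,\mu),\qquad \ell^*=\sup_{\mu\in P}\ell(\mu).$$

We shall prove that $p\le\ell^*\le d$. Call $F$ *regular* if no singular pair satisfies $\nabla_xL(x,\mu)=0$. By (2.4) and Lemma (8.3), $F+c\cdot x$ is regular for almost every $c$.

Let $F$ be regular and $\mu\in P$. For large $t$, the function $L(\cdot,\mu)+tG=L(\cdot,\mu+t\mu^0)$ has a nondegenerate local minimizer near the minimizer of $G$, which is interior to $B$. Decrease $t$ and follow this point. By regularity it cannot degenerate, so it can be followed until $t=0$ or until it reaches the boundary of $B$. We obtain $t\ge0$ and $x\in B$ with $t(G(x)-\rho)=0$. By (2.1),

$$L(x',\mu)+t(G(x')-\rho)>L(x,\mu)\qquad(x'\in\Omega,\ x'\ne x).$$

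Consequently $x$ is the only minimizer of $L(\cdot,\mu)$ on $B$, and

$$L(x',\mu+t\mu^0)\ge\ell(\mu)\qquad\text{for all }x'\in\Omega. \tag{3.2}$$

An arbitrary $F$ is a limit of regular ones. For fixed $\mu$ the corresponding numbers $t$ stay bounded, since $\nabla_xL+t\nabla G=0$ at $x$ and $\nabla G\ne0$ on the boundary of $B$. Hence (3.2) holds, with some $t\ge0$, for every $F$. This proves $\ell^*\le d$, and in particular $\ell^*$ is finite.

Let $F$ again be regular. Because the minimizer $x$ on $B$ is unique, $\ell$ is differentiable on $P$, with $\partial\ell/\partial\mu_i=G_i(x)$. Fix $\bar\mu\in P$ and $\eta>0$. Let $\nu$ maximize

$$\ell(\bar\mu+\nu)-\tfrac12\eta|\nu|^2$$

over $\bar P$, and let $x$ be the minimizer belonging to $\bar\mu+\nu$. Then $G_i(x)\le\eta\nu_i$, with equality unless $i\in I$ and $\nu_i=0$. Therefore

$$L(x,\bar\mu)=\ell(\bar\mu+\nu)-\eta|\nu|^2\le\ell^*.$$

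Also $\frac12\eta|\nu|^2\le\ell^*-\ell(\bar\mu)$, so that $\eta\nu\to0$ as $\eta\to0$. A limit point of these $x$ is thus feasible and satisfies $L(x,\bar\mu)\le\ell^*$. Letting $\bar\mu\to0$ gives $p\le\ell^*$.

Finally, adding $c\cdot x$ to $F$ changes each of $p$ and $\ell^*$ by at most $\max_B|c\cdot x|$. Hence $p\le\ell^*$ for every $F$, and the theorem follows.

We prove the converse in two parts.

(3.3) THEOREM. *In an exact system, $\dim K\ge m$ at every singular pair.*

*Proof.* Suppose $\dim K<m$ at a singular pair $(x_0,\mu)$. Choose affine coordinates in which $x_0=0$ and $g''(0)$ is the identity. Let $h$ be $f+\sum\mu_ig_i$ less its tangent affine function at $0$, and put $A=h''(0)$. Number the constraints so that $\mu_1^0\ne0$.

Choose independent linear forms $\xi_2,\dots,\xi_m$ which have no common zero in $K$ except $0$. For small $r>0$, choose the affine parts of the constraints so that

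$$G=D_0-\tfrac12r^2,\qquad G_i=\xi_i(x)+O(|x|^2)-\rho_i\quad(i\ge2).$$

These choices determine $G_1$. Let $u\in K$ be a unit vector, and let $x^\pm=\pm ru+O(r^2)$ be the two points of $\{G=0\}$ on the line $\mathbf Ru$. Choose the constants $\rho_i$ so that

$$G_i(x^+)+G_i(x^-)=0.$$

Then $\rho_i=O(r^2)$, and the last equation holds for $i=1$ too. Put $F=h-\sum\mu_iG_i$.

Near the origin, the manifold $G_2=\dots=G_m=0$ has dimension $n-m+1\ge1$ and passes within $O(r^2)$ of $0$. It therefore meets $\{G=0\}$, and we have an instance. For every multiplier, the mean of the Lagrangian at $x^+$ and $x^-$ is $\frac12(h(x^+)+h(x^-))$. Hence $d\le O(r^3)$.

At a feasible point $x=rw$ we have $|w|\le2$ and $F=h+\sum_{i\in I}\mu_i|G_i|$, while $G_i=0$ for $i\notin I$. Hence, with a constant $\gamma>0$ independent of $r$,

$$r^{-2}F(x)\ge\tfrac12A[w,w]+\gamma\Big(\big|1-|w|^2\big|+\sum_{i\ge2}|\xi_i(w)|\Big)-O(r).$$

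By the choice of the $\xi_i$, the sum of the first two terms has a positive minimum on $|w|\le2$. Thus $p>d$ for small $r$, a contradiction.

(3.4) THEOREM. *In an exact system, $h'''(x_0)[u,u,u]=0$ at every singular pair $(x_0,\mu)$ with $K=\mathbf Ru$.*

*Proof.* By (3.3) we have $m=1$, and we may take $g_1=g$. Normalize the coordinates, $h$, $u$ and $G$ as in the preceding proof. Let $S=\{G=0\}$ and $x=x^+$. For $y\in S$, $y\ne x$, consider

$$\theta(y)=\frac{h(y)-h(x)-\nabla h(x)\cdot(y-x)}{D_x(y)}=A[w,w]+O(r),\qquad w=\frac{y-x}{|y-x|}.$$

The tangent plane to $S$ at $x$ is nearly orthogonal to $u$. Hence, as $y\to x$, $\theta(y)$ stays above a positive constant independent of $r$. On the other hand, $\theta(x^-)=O(r)$. So $\theta$ attains a minimum $\theta_0=O(r)$ at some $y\ne x$, and the line through $x$ and $y$ tends to $\mathbf Ru$ as $r\to0$.

Put

$$F=h-h(x)-\nabla h(x)\cdot(\,\cdot-x)-\theta_0D_x-(\mu-\theta_0)G.$$

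This differs from $f$ by an affine function. It is nonnegative on $S$ and vanishes at $x$ and $y$. If the constraint is an inequality, then $\mu>0$ and $f''[u,u]<0$ near $0$, so $F$ has no local minimum inside $S$. In either case both $x$ and $y$ solve (1.4). The multiplier at $x$ is $\mu-\theta_0$.

Since $G$ takes both signs on $\Omega$, the supremum defining $d$ is attained. As $d=p$, the points $x$ and $y$ minimize one Lagrangian on $\Omega$. Hence

(3.5) *the minimizers $x$ and $y$ have the same multiplier.*

On the segment from $x$ to $y$, the function $L(\cdot,\mu-\theta_0)$ therefore has equal values and zero derivatives at the two ends. By Rolle's theorem its third derivative vanishes somewhere on the segment. Letting $r\to0$ gives the result.

**4. The main result.** Theorems (3.1), (3.3) and (3.4) combine into the following statement.

(4.1) THEOREM. *Let $1\le m\le n$. Let $g$, $\Omega$ and $f,g_1,\dots,g_m\in C^{m+2}(\Omega)$ be as in §1, and assume* (1.3). *Then $d=p$ in every instance of* (1.4) *if and only if* (D) *holds.*

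For $m\ge2$, condition (D) involves only the Hessians. The second-degree Taylor polynomials at a point of $\Omega$ again satisfy our assumptions, now on $\mathbf R^n$. Applying (4.1) to them too, we obtain:

(4.2) COROLLARY. *Under the same assumptions, with $m\ge2$, a system is exact if and only if the system of its second-degree Taylor polynomials at each point of $\Omega$ is exact.*

For a single sphere we obtain the precise scope of the optimality test of [11] and [14].

(4.3) COROLLARY. *Let $\Omega$ be $\mathbf R^n$ or an open ball, let $f\in C^3(\Omega)$, and let $\kappa_1(x)$ be the least eigenvalue of $f''(x)$. The following are equivalent.*

(i) *$f'''(x)[u,u,u]=0$ whenever $f''(x)u=\kappa_1(x)u$.*

(ii) *For every sphere in $\Omega$ and every $c$, a stationary point $x$ minimizes $\Phi$ on the sphere if and only if its multiplier satisfies $\lambda\le\kappa_1(x)$.*

(iii) *For every sphere in $\Omega$ and every $c$, all minimizers of $\Phi$ on the sphere have the same multiplier.*

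*Proof.* Take $g_1=g=\frac12|x|^2$ and $I=\emptyset$, so that $\mu=-\lambda$. If (i) holds, then (D) holds, and the supremum $d=p$ is attained. All minimizers then minimize one Lagrangian on $\Omega$. This gives (iii) and the necessity in (ii). The sufficiency in (ii) is (2.1).

If (iii) holds, so does (3.5), which is the only consequence of exactness used in proving (3.4) for $m=1$. Thus (D) holds, and (2.4) gives (i).

Finally, assume (ii). Apply it with $\lambda=\kappa_1(x)$ to a sphere through $x$ and a nearby point $y$. This gives

$$f(y)\ge f(x)+\nabla f(x)\cdot(y-x)+\tfrac12\kappa_1(x)|y-x|^2,$$

and (i) follows from Taylor's formula.

**5. The order of the stationary values.** Say that $f$ is *ordered* on a sphere if, for every $c$, any two stationary points $x,y$ with multipliers $\lambda<\lambda'$ satisfy $\Phi(x)<\Phi(y)$.

For $x\ne y$ define

$$e(x,y)=f(x)-f(y)-\tfrac12\big(\nabla f(x)+\nabla f(y)\big)\cdot(x-y).$$

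Let $W(x,y)$ be the component of $\nabla f(x)-\nabla f(y)$ orthogonal to $x-y$. With $x=y+su$, the error formula for the trapezoidal rule gives

$$e(x,y)=-\tfrac12s^3\int_0^1t(1-t)\,f'''(y+tsu)[u,u,u]\,dt. \tag{5.1}$$

Also, $W/s$ is the component of $Hu$ orthogonal to $u$, where

$$H=\int_0^1f''(y+tsu)\,dt. \tag{5.2}$$

If $x$ and $y$ are stationary on a sphere with center $z$, then (1.1) gives

$$W(x,y)=(\lambda-\lambda')\Big(\frac{x+y}{2}-z\Big), \tag{5.3}$$

$$\Phi(x)-\Phi(y)=\tfrac14(\lambda-\lambda')|x-y|^2+e(x,y). \tag{5.4}$$

For $e=0$, (5.4) is the identity of [10]. Conversely, let $z$ be equidistant from $x$ and $y$, and let a number $\lambda-\lambda'$ satisfy (5.3). The component of $\nabla f(x)-\nabla f(y)$ along $x-y$ then determines $\lambda+\lambda'$, and (1.1) determines a $c$ for which both points are stationary.

(5.5) THEOREM. *A function $f\in C^3(\mathbf R^n)$ is ordered on every sphere if and only if it is a polynomial of degree at most two.*

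*Proof.* For such a polynomial $e=0$, and (5.4) applies. Conversely, given $x\ne y$, every nonzero value of $\lambda-\lambda'$ satisfies (5.3) for a suitable center $z$. Letting $\lambda-\lambda'$ tend to zero from each side in (5.4), we find $e(x,y)=0$. By (5.1), $f'''=0$.

On small spheres the answer is different.

(5.6) THEOREM. *Let $f$ be of class $C^4$ on an open set where the distinct eigenvalues of $f''$, in increasing order, have constant multiplicities. The following are equivalent.*

(i) *Each point has a neighborhood in which $f$ is ordered on every sphere.*

(ii) *$f'''(x)[u,u,u]=0$ for every $x$ and every eigenvector $u$ of $f''(x)$.*

*When these hold, stationary points on a small sphere of radius $r$ satisfy*

$$\Phi(x)-\Phi(y)=\tfrac14(\lambda-\lambda')|x-y|^2\,\big(1+O(r)\big), \tag{5.7}$$

*uniformly in $c$ and locally uniformly in the center.*

*Proof.* Each eigenvalue $\kappa(x)$ is of class $C^2$. For $u,u'$ in its eigenspace $E(x)$ and any vector $w$,

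$$f'''[u,u',w]=(u\cdot u')\,\partial_w\kappa. \tag{5.8}$$

Thus (ii) says that $\partial_u\kappa=0$ for $u\in E(x)$. This is automatic when $\dim E\ge2$: for orthonormal $u,u'\in E$, (5.8) gives $\partial_u\kappa=f'''[u',u',u]=f'''[u,u',u']=0$.

Assume (i), and let $u_0$ be a unit eigenvector for a simple eigenvalue at $y$. By the implicit function theorem, for small $s$ there is a unit vector $u(s)$, tending to $u_0$, which is an eigenvector of the matrix (5.2) formed with $u=u(s)$. Then $W(x,y)=0$ for $x=y+su(s)$. On the sphere with diameter $xy$, every value of $\lambda-\lambda'$ satisfies (5.3). As before, $e(x,y)=0$. Divide (5.1) by $s^3$ and let $s\to0$ to obtain (ii).

Now assume (ii), and fix $x_0$. We shall show that

$$|e(x,y)|\le C\,|x-y|^2\,|W(x,y)|\qquad\text{for }x,y\text{ near }x_0. \tag{5.9}$$

Since $|W|\le r|\lambda-\lambda'|$ by (5.3), this will prove (5.7), and hence (i).

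For each eigenvalue $\kappa$, the derivative of the map

$$x\mapsto\big(\kappa(x),\ \nabla f(x)-\kappa(x)x\big) \tag{5.10}$$

has null space exactly $E(x)$. Its level sets therefore form a foliation tangent to $E(x)$. A leaf on which (5.10) equals $(\kappa,b)$ consists of critical points of $f-\frac12\kappa|x|^2-b\cdot x$, so that this function is constant on it. Neither $e$ nor $W$ changes when $\frac12\kappa|x|^2+b\cdot x$ is subtracted from $f$. Hence $e=0$ and $W=0$ for any two points of one leaf.

Write $x=y+su$. If the direction of $u$ is bounded away from all eigenspaces of $f''(x_0)$, then $|W|/|x-y|$ is bounded below for $x,y$ near $x_0$, and (5.9) follows from (5.1).

Otherwise take $u=a+v$, where $a$ is a unit vector of an eigenspace $E(x_0)$ and $v\perp E(x_0)$ is small. Near $x_0$, the leaf through $y$ is a graph of small slope over $E(x_0)$. It therefore contains a point $y+s(a+v_0)$ with $v_0$ small. Regard $e/s^3$ and $W/s$ as functions of $v$. Both vanish at $v_0$.

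By (5.1), the first is uniformly Lipschitz. By (5.2), the derivative of the second is uniformly close to $f''(x_0)-\kappa(x_0)$, which is injective on $E(x_0)^\perp$. Hence

$$|e|/|s|^3\le C_1|v-v_0|\le C_2|W|/|s|. \tag{5.11}$$

This proves (5.9) and the theorem.

**6. Geometrical interpretation.** A hypersurface in $\mathbf R^{n+1}$ is a *proper Dupin hypersurface* if its principal curvatures have constant multiplicities and each is constant along its own principal directions. Equivalently, each curvature sphere is constant along those directions [5]. For $n=2$ the classical examples are the cyclides of Dupin.

Let $f$ be smooth, and put

$$N(x)=\frac{(2x,\ |x|^2-1)}{1+|x|^2},\qquad\sigma(N(x))=\frac{f(x)}{1+|x|^2}.$$

Let $M$ be the envelope of the hyperplanes $\{X:X\cdot N=\sigma(N)\}$. Adding a multiple of $1+|x|^2$ to $f$ affects none of our conditions, and replaces $M$ by a parallel hypersurface. We may therefore assume, locally, that $M$ is regular.

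(6.1) THEOREM. *The function $f$ has constant multiplicities and satisfies* (5.6)(ii) *if and only if $M$ is a proper Dupin hypersurface.*

*Proof.* An oriented sphere with center $X_0$ and signed radius $R$ has the support function $\sigma_0=X_0\cdot N+R$. After multiplication by $1+|x|^2$, these functions are exactly the polynomials $q=\frac12\kappa|x|^2+b\cdot x+b_0$.

The sphere touches $M$ when $\sigma-\sigma_0$ vanishes together with its gradient. It is a curvature sphere when the Hessian there is also singular, and the null space then consists of the corresponding principal directions. These conditions are unchanged by a change of coordinates, or by multiplication by a positive function. They may thus be applied to $f-q$ instead.

Curvature spheres consequently correspond to the polynomials $q$ tangent to $f$ for which $\kappa$ is an eigenvalue of $f''$, with the same multiplicities. They are constant along principal directions exactly when (5.10) is constant along $E(x)$. By (5.8), this is (5.6)(ii).

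This supplies a reason for the ordering in [9]. The leaves of (5.10) correspond to the lines and surfaces of curvature of $M$. By (5.3) and (5.11), two stationary points on a small sphere can share a multiplier only if they lie on one leaf. The Lagrangian is constant on that leaf, so they share their value too. Their common multiplier is the eigenvalue $\kappa$ of the leaf, which answers a second geometrical question raised in [9, §6].

For a second-degree polynomial the leaves are translates of the eigenspaces, but flatness plays no part in the argument. Every proper Dupin hypersurface without zero principal curvatures has a local support function, and so yields an $f$ which is ordered on small spheres. Pinkall [15] constructs proper Dupin hypersurfaces with arbitrarily prescribed multiplicities.

Banchoff [1] studied surfaces whose local support spheres are global support spheres. Thorbergsson [17] proved that compact embedded proper Dupin hypersurfaces are taut, a stronger property. Theorem (2.1) makes a similar passage from a local to a global statement. It restricts only one eigenvalue, allows its multiplicity to vary, and replaces the squared distance by a general $g$.

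**7. Some constrained matrix problems.** For quadratic functions the third derivatives vanish, and (D) asks only that $\dim K\ge m$. This always holds for $m=1$, for Hermitian forms with $m=2$, and for forms $\operatorname{tr}X^TA_iX$ when $X$ has at least $m$ columns. Theorem (4.1) shows that multiplicity conditions of this familiar kind cannot be weakened, if all linear terms are to be allowed. We give two examples which are not quadratic.

The first is an eigenvalue, considered as a function of its matrix. In general it is neither convex nor concave.

(7.1) THEOREM. *Give the real symmetric, or the Hermitian, matrices of order at least $2$ the Frobenius norm. Let $\Omega$ be an open ball throughout which the $j$th eigenvalue $\alpha_j(X)$ is simple, and let $C$ be any matrix of the same space.*

(i) *The problem of minimizing $\alpha_j(X)+\operatorname{tr}CX$ over a sphere or closed ball in $\Omega$ has $d=p$.*

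(ii) *In the Hermitian case this remains true after adding one constraint $a\operatorname{tr}X^2+\operatorname{tr}BX+b\le0$ (or $=0$), with $a,b$ real and $B$ Hermitian, provided the problem is feasible.*

(iii) *Near a matrix with distinct eigenvalues, $\alpha_j$ is ordered on all sufficiently small spheres.*

*Proof.* Let $v_i$ be orthonormal eigenvectors of $X$. The second-order perturbation formula is

$$\alpha_j''(X)[U,U]=2\sum_{i\ne j}\frac{|v_i^HUv_j|^2}{\alpha_j-\alpha_i}.$$

The nonzero eigenvalues of this Hessian are the numbers $1/(\alpha_j-\alpha_i)$. The corresponding eigenvectors are $U=vv_j^H+v_jv^H$, where $Xv=\alpha_iv$. Conjugation by the reflection which reverses $v_j$ fixes $X$ and reverses $U$. So $\alpha_j(X+tU)$ is even in $t$, and its third derivative at $0$ vanishes.

The null space of the Hessian consists of the $U$ which commute with $v_jv_j^H$. For these, $\alpha_j(X+tU)$ is affine in $t$ near $0$.

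Thus (4.1) gives (i), and (5.6) gives (iii). In the Hermitian case every eigenspace of the Hessian has real dimension at least $2$. Both constraints have scalar Hessians, so (4.1) also gives (ii).

(7.2) THEOREM. *Let $X$ range over the real $l\times k$ matrices, with $l\ge k+m$. Let $f=\phi_0(X^TX)$ and $g_i=\phi_i(X^TX)$, where the $\phi_i$ are smooth convex functions of a symmetric matrix. Assume that $\phi_1$ is the trace, and that $\phi_i$ is affine for each equality constraint. Then the system is exact.*

*Proof.* For $\mu\in P$ the function $\psi=\phi_0+\sum\mu_i\phi_i$ is convex. The Hessian of $\psi(X^TX)$ has the quadratic form

$$2\operatorname{tr}(U\,\nabla\psi\,U^T)+\psi''[V,V],\qquad V=X^TU+U^TX.$$

Consider a singular pair. Taking $U=wv^T$ with $X^Tw=0$ shows that $\nabla\psi$ is positive semidefinite. It cannot be definite, for then the Hessian would be definite. Choose $v\ne0$ in its null space. The matrices $wv^T$ with $X^Tw=0$ form a subspace of $K$ of dimension at least $l-k\ge m$. Along each of them the function is even about $X$. Hence (D) holds.

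**8. Lemmas from real function theory.** It remains to prove the two statements about null sets used above. For Rademacher's theorem, the area formula and Sard's theorem, see [8, §§3.1–3.4]. As in §2, $Q$ is the space of dimension $n+2$ spanned by $g$ and the affine functions.

(8.1) LEMMA. *Let $h\in C^3(\Omega)$ and $\epsilon>0$. Assume that $(h+tg)'''(x)[u,u,u]=0$ whenever $t>-\epsilon$ and $(h+tg)''(x)$ is positive semidefinite with null space $\mathbf Ru$. Let $Z$ be the set of $q\in Q$, with coefficient of $g$ greater than $-\epsilon$, such that $h+q$ has a critical point with value $0$ and a singular positive semidefinite Hessian. Then almost every translate of a given two-dimensional subspace of $Q$ misses $Z$.*

*Proof.* Let

$$\tau(x)=\max_{u\ne0}\frac{-h''(x)[u,u]}{g''(x)[u,u]}.$$

This function is locally Lipschitz. Let $q_x$ be the element of $Q$, with coefficient $\tau(x)$, for which $h+q_x$ and its gradient vanish at $x$. Then $Z$ is the image of the open set $\{\tau>-\epsilon\}$ under the locally Lipschitz map $x\mapsto q_x$.

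Let $x$ be a point of this set at which $\tau$ is differentiable. Put $k=h+q_x$, and let $K$ be the null space of $k''(x)$. For $u\in K$, the nonnegative function

$$x'\mapsto h''(x')[u,u]+\tau(x')\,g''(x')[u,u]$$

vanishes at $x$. Differentiating and polarizing, we get

$$k'''[u,u',w]=-g''[u,u']\,\partial_w\tau\qquad(u,u'\in K,\ w\in\mathbf R^n). \tag{8.2}$$

We claim that $\partial_u\tau=0$ for $u\in K$. If $\dim K=1$, this is our hypothesis. Otherwise choose $u'\ne0$ in $K$ with $g''[u,u']=0$. Then (8.2) gives

$$-g''[u',u']\,\partial_u\tau=k'''[u',u',u]=k'''[u,u',u']=0.$$

Now the derivative of $q_x$ in a direction $u\in K$ is the function

$$y\mapsto(\partial_u\tau)\,D_x(y)-k''(x)[u,y-x],$$

which is zero. So $x\mapsto q_x$ has rank less than $n$ almost everywhere. Compose it with the projection onto the $n$-dimensional quotient of $Q$ by the given subspace. By the area formula the image has measure zero, which is the assertion.

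(8.3) LEMMA. *Suppose that at every singular pair $\dim K\ge m$ and $h'''$ vanishes on $K\times K\times K$. Given $F,G_1,\dots,G_m$, the set of values of $\nabla_xL(x,\mu)$ at singular pairs has measure zero in $\mathbf R^n$.*

*Proof.* Write $\mu=\nu+t\mu^0$, with $\nu$ in a fixed hyperplane complementary to $\mu^0$. At a singular pair, $t$ is the largest eigenvalue of $-(f+\sum\nu_ig_i)''(x)$ relative to $g''(x)$, and its multiplicity is $\dim K$.

Fix a singular pair with $\dim K=k$. Near the corresponding point $(x,\nu)$, the $k$ largest eigenvalues are separated from the others. Their mean $\bar t(x,\nu)$ is therefore of class $C^m$, and so is the map

$$\Gamma(x,\nu)=(\nabla_xL)\big(x,\ \nu+\bar t(x,\nu)\mu^0\big),$$

from an open subset of $\mathbf R^{n+m-1}$ to $\mathbf R^n$.

At any nearby singular pair with $\dim K=k$, we have $t=\bar t$. If $u_1,\dots,u_k$ is a $g''$-orthonormal basis of $K$, then

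$$\partial_u\bar t=-\frac1k\sum_{i=1}^kh'''[u_i,u_i,u]=0\qquad(u\in K).$$

Hence $\partial_u\Gamma=h''u+(\partial_u\bar t)\nabla G=0$ for $u\in K$. The rank of $\Gamma$ at this point is thus at most $n+m-1-k<n$.

By Sard's theorem, the critical values of a $C^m$ map from $\mathbf R^{n+m-1}$ to $\mathbf R^n$ form a null set. For each $k$, countably many of these neighborhoods cover the singular pairs with $\dim K=k$. The lemma follows.
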